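\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{A Likelihood-ratio Proof of KL Convergence for\\
Edge-reinforced Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge-reinforced random walk (ERRW) on a finite graph is a mixture of
reversible Markov chains. Two choices of initial weights can therefore be
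compared through the Kullback--Leibler (KL) divergence of their mixing
measures, or through that of their $T$-step trajectories. Ding and
Anantharam~\cite{DA26} proved that the gap between the two divergences is
$O(T^{-r})$ for $r<\min\{\underline a/8,3/4\}$, and is $O(T^{-1})$ when
$\underline a>4+2\sqrt5$, where $\underline a$ is the smallest initial weight.

We give a short proof of a stronger statement: the gap is $O(T^{-r})$ for
every $r\le1$ with $r<\underline a/2$. The underlying inverse-local-time
estimate is obtained by lowering every initial weight by $2r$ and observing
that the resulting likelihood ratio has mean one. No tail bound for the
environment, spectral gap, or concentration inequality is needed. On stars,
neither the exponent $\underline a/2$ nor the threshold $\underline a>2$ for
the rate $T^{-1}$ can be improved.
\end{abstract}

\section{Introduction}
\label{sec:intro}

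In an edge-reinforced random walk (ERRW), a walker selects an incident edge
with probability proportional to its weight, crosses it, and adds $1$ to that
weight. On a finite graph, the same process can be generated by first
sampling a random environment of conductances and then running the associated
Markov chain \cite{CD86,KR00,MOR08}. A trajectory is thus a noisy observation
of the environment. One may ask how long it must be in order to carry nearly
as much information about the initial weights as the environment does.

For initial weights $A^{(0)}$ and $A^{(1)}$, let $\mu_0,\mu_1$ be the laws of
the environment and $P_0^{(T)},P_1^{(T)}$ the laws of the first $T$ steps.
Writing $\KL$ for the KL divergence, put
\begin{equation}
\label{eq:gap}
\Gap_T:=\KL(\mu_0\|\mu_1)-\KL(P_0^{(T)}\|P_1^{(T)}).
\end{equation}
Let $N_e(T)$ count the crossings of the edge $e$, fix $\gamma>0$, and let
$\underline a>0$ be a lower bound for all the initial weights. The main
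convergence theorem of Ding and Anantharam
\cite[Theorem~6.13 and Corollary~6.14]{DA26} states that both
$\E[(N_e(T)+\gamma)^{-1}]$ and $\Gap_T$ are
\begin{equation}
\label{eq:old}
\begin{cases}
O(T^{-r})\ \text{ for all }0<r<\min\{\underline a/8,\,3/4\},
   &\text{if }\underline a\le4+2\sqrt5,\\[2pt]
O(T^{-1}),&\text{if }\underline a>4+2\sqrt5.
\end{cases}
\end{equation}
Our aim is to give a simpler proof of this theorem. We obtain the following.

\begin{itemize}
\item \emph{General graphs.} Both quantities are $O(T^{-r})$ whenever
$0<r\le1$ and $r<\underline a/2$ (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}). This contains both cases of \eqref{eq:old}, and
gives the rate $T^{-1}$ as soon as $\underline a>2$.

\item \emph{The $n$-star.} For constant weights $A^{(0)}\equiv a$ and
$A^{(1)}\equiv a'\ne a$, both quantities have exact order $T^{-a/2}$,
$T^{-1}\log T$, or $T^{-1}$, according as $a<2$, $a=2$, or $a>2$
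(Theorem~\ref{thm:star}). This shows that the general exponent is optimal,
and corrects a factor of $2$ in the star rates of \cite{DA26}. It is not used
in the proof for general graphs.
\end{itemize}

The idea is that a trajectory which neglects some edge becomes much more
likely when all the initial weights are lowered. More precisely, lowering
them by $2r$ multiplies the probability of any $T$-step trajectory by at
least a constant times $(T/L_e(T))^r$, where $L_e(T)$ is the final weight of
$e$. The new probabilities still sum to one, so $\E[L_e(T)^{-r}]=O(T^{-r})$.

Section~\ref{sec:related} describes the earlier proof and the sources of our
ingredients, and Section~\ref{sec:prelims} fixes notation and computes path
probabilities. Section~\ref{sec:kl} contains the proof of the convergence
theorem. Section~\ref{sec:discussion} lists two remaining questions, and
Appendix~\ref{sec:star-proof} treats the star.

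\section{Related Work}
\label{sec:related}

The closest work is \cite{DA26}, whose results we cite by their numbers in
the version of May 2026. There, posterior conjugacy is used to bound $\Gap_T$
by inverse local times, and these are estimated in four stages. Negative
moments of the environment are bounded by decomposing a simplex according to
the order of its small coordinates. Cheeger's inequality and concentration
inequalities then control the walk in a fixed environment. Unfavorable
environments are removed by truncation, and finally the truncation levels are
optimized. We retain the reduction to inverse local times, for which we give
a direct proof, and replace all four stages by
Section~\ref{sec:general}. The entropy-rate results of \cite{DA26} are
independent of its convergence theorem and are not revisited here.

The model and its mixing measure go back to Coppersmith and Diaconis
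\cite{CD86}; see \cite{KR00,MOR08} for proofs and \cite{STZ17} for a direct
computation of the normalizing constant. The product formula for path
probabilities in Lemma~\ref{lem:path} is classical \cite{KR00,DR06}, as is
the description of ERRW on trees by P\'olya urns \cite{Pem88}.

Both steps of our main estimate have precedents at the level of the
environment. Moments of the mixing measure are computed in \cite{DR06,DA25},
and \cite{DA25,DA26} obtain them by shifting the initial weights in the
normalizing constant. Disertori, Sabot, and Tarr\`es \cite{DST15}, building
on \cite{DSZ10}, derive moment bounds by inserting an edge of negative
weight. Comparing distant edges through a product of local weight ratios is
familiar from \cite{MR07,ACK14}. Our contribution is to apply a negative
shift to all edges at once, directly in the law of the finite trajectory.
This avoids passing from the environment back to the walk.

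\section{Preliminaries on ERRW}
\label{sec:prelims}

Let $G=(V,E)$ be a finite connected simple graph with at least one edge, and
fix a starting vertex $v_0$. For any vector $w$ indexed by $E$, write
$w_v:=\sum_{e\ni v}w_e$. For initial weights $A=(a_e)\in(0,\infty)^E$, set
\[
b_v=b_v(A):=\frac{a_v+1-\1(v=v_0)}{2}.
\]
The notation $f\asymp g$ means that $f/g$ lies between two positive
constants. Constants may depend on the graph and on the fixed parameters, but
never on $T$ or on the trajectory. By Stirling's formula, for fixed $p,q>0$,
\begin{equation}
\label{eq:gamma}
\frac{\Gamma(q+k)}{\Gamma(p+k)}\asymp(p+k)^{q-p},\qquad k=0,1,2,\dots.
\end{equation}
Indeed, the quotient of the two sides is positive and tends to $1$.

\subsection{Definition and path probabilities}

For a nearest-neighbor path $X_0^T=(X_0,\dots,X_T)$ with $X_0=v_0$, let
$N_e=N_e(T)$ be the number of crossings of $e$ in either direction, and let
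$D_v=D_v(T)$ be the number of departures from $v$. The local time of $e$ is
$L_e(T):=a_e+N_e(T)$, and $L_v(T):=\sum_{e\ni v}L_e(T)$.

\begin{definition}[ERRW]
The ERRW with initial weights $A$ starts at $v_0$. Given $X_0^t$ with
$X_t=v$, it next crosses the edge $e\ni v$ with probability $L_e(t)/L_v(t)$.
We write $\E_A$ for its expectation and $P_A^{(T)}$ for the law of $X_0^T$.
\end{definition}

\begin{lemma}[Path probabilities]
\label{lem:path}
For every nearest-neighbor path $x_0^T$ starting at $v_0$,
\begin{equation}
\label{eq:path}
P_A^{(T)}(x_0^T)
=2^{-T}\prod_{e\in E}\frac{\Gamma(a_e+N_e)}{\Gamma(a_e)}
\prod_{v\in V}\frac{\Gamma(b_v)}{\Gamma(b_v+D_v)}.
\end{equation}
Moreover, $L_v(T)\le2(b_v+D_v)$ for every $v\in V$.
\end{lemma}

\begin{proof}
Multiply the $T$ transition probabilities. The successive crossings of $e$
contribute the numerators $a_e,a_e+1,\dots,a_e+N_e-1$. The total weight at
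$v$ is $2b_v$ just before the first departure from $v$, and it increases by
$2$ from each departure to the next. The departures from $v$ therefore
contribute the denominators $2b_v,2(b_v+1),\dots,2(b_v+D_v-1)$. Since
$\sum_vD_v=T$, this gives \eqref{eq:path}. Finally, $L_v(T)$ equals $a_v+D_v$
plus the number of arrivals at $v$, and there are at most
$D_v+1-\1(v=v_0)$ arrivals.
\end{proof}

\subsection{The random environment}

The following theorem defines the measures in \eqref{eq:gap}. It plays no
part in the proof of Theorem~\ref{thm:main}. Fix an edge $e_0$, and let
$\tau(w):=\sum_S\prod_{e\in S}w_e$, where $S$ ranges over the spanning trees
of $G$.

\begin{theorem}[Magic formula \cite{CD86,KR00,MOR08,STZ17}]
\label{thm:magic}
For every $A\in(0,\infty)^E$, the formula
\begin{equation}
\label{eq:magic}
\mu_A(dw)=\frac1{Z_A}\,
\frac{w_{v_0}^{1/2}\prod_ew_e^{a_e-1}}{\prod_vw_v^{(a_v+1)/2}}
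\sqrt{\tau(w)}\prod_{e\ne e_0}dw_e,
\qquad
Z_A:=\frac{\pi^{(|V|-1)/2}}{2^{1-|V|+\sum_ea_e}}\,
\frac{\prod_e\Gamma(a_e)}{\prod_v\Gamma(b_v)},
\end{equation}
defines a probability measure on $\{w\in(0,\infty)^E:w_{e_0}=1\}$. The ERRW
with initial weights $A$ is the mixture, over $w\sim\mu_A$, of the Markov
chains that start at $v_0$ and leave each vertex $v$ along $e\ni v$ with
probability $w_e/w_v$.
\end{theorem}

\section{KL Divergence Between Trajectory Laws}
\label{sec:kl}

Fix $A^{(0)},A^{(1)}\in(0,\infty)^E$. Put $\delta:=A^{(1)}-A^{(0)}$ and
$A^{(t)}:=A^{(0)}+t\delta$, which has positive entries for $t$ in an open
interval containing $[0,1]$. We write $\mu_t$, $P_t^{(T)}$, and $b_v^{(t)}$
for the objects associated with $A^{(t)}$.

\subsection{The gap identity and a general bound}

We first reprove the reduction in \cite[Proposition~6.3]{DA26}, without using
posterior laws. Define the random function
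\[
F_T(t):=\sum_{e\in E}\log\Gamma\bigl(a_e^{(t)}+N_e(T)\bigr)
-\sum_{v\in V}\log\Gamma\bigl(b_v^{(t)}+D_v(T)\bigr),
\]
and note that $F_0$ is deterministic. The trigamma function
$\Psi_1(x):=(\log\Gamma)''(x)=\sum_{k\ge0}(x+k)^{-2}$ satisfies
$x^{-1}\le\Psi_1(x)\le x^{-1}+x^{-2}$, by comparison with an integral, and
\begin{equation}
\label{eq:second}
F_T''(t)=\sum_{e\in E}\delta_e^2\,\Psi_1\bigl(a_e^{(t)}+N_e\bigr)
-\frac14\sum_{v\in V}\delta_v^2\,\Psi_1\bigl(b_v^{(t)}+D_v\bigr).
\end{equation}

\begin{proposition}[Gap identity]
\label{prop:gap}
For every $T\ge1$,
\begin{equation}
\label{eq:identity}
\Gap_T=\E_{A^{(0)}}\int_0^1(1-t)F_T''(t)\,dt.
\end{equation}
Consequently, with $\underline a:=\min_e\min\{a_e^{(0)},a_e^{(1)}\}$,
\begin{equation}
\label{eq:reduction}
0\le\Gap_T\le\frac12\Bigl(1+\frac1{\underline a}\Bigr)
\sum_{e\in E}\delta_e^2\,
\E_{A^{(0)}}\!\left[\frac1{N_e(T)+\underline a}\right].
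\end{equation}
\end{proposition}

\begin{proof}
For a smooth function $f$ of $t$, let
\[
\mathcal B[f]:=f(1)-f(0)-f'(0)=\int_0^1(1-t)f''(t)\,dt.
\]
Let $p_t$ be either the mass function of $P_t^{(T)}$ or the density of
$\mu_t$. Differentiating $\int p_t=1$ shows that
$\partial_t\log p_t|_{t=0}$ has mean zero under $p_0$. The differentiation is
legitimate: in the first case we have a finite sum, and in the second the
unnormalized integral is a Laplace transform in $t$ that is finite near $0$.
Hence
\[
\KL(p_0\|p_1)=-\E_{p_0}\mathcal B[\log p_t].
\]
For the environment, \eqref{eq:magic} shows that $\log p_t$ is $-F_0(t)$ plus
an affine function of $t$. For the trajectory, \eqref{eq:path} gives
$\log p_t=F_T(t)-F_0(t)-T\log2$. Since $\mathcal B$ vanishes on affine
functions,
\begin{equation}
\label{eq:two-kl}
\KL(\mu_0\|\mu_1)=\mathcal B[F_0],
\qquad
\KL(P_0^{(T)}\|P_1^{(T)})=\mathcal B[F_0]-\E_{A^{(0)}}\mathcal B[F_T].
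\end{equation}
Subtracting proves \eqref{eq:identity}.

The lower bound in \eqref{eq:reduction} is the data-processing inequality,
which applies by Theorem~\ref{thm:magic}. For the upper bound, drop the
vertex sum in \eqref{eq:second} and use
$\Psi_1(a_e^{(t)}+N_e)\le(1+1/\underline a)/(N_e+\underline a)$ for
$0\le t\le1$.
\end{proof}

The first identity in \eqref{eq:two-kl} is the closed formula for the
environment-level divergence in \cite[Theorem~5.1]{DA26}; see also
\cite{DA25}.

\subsection{The \texorpdfstring{$n$}{n}-star case}

The star shows what rates one can hope for on a general graph. For $a>0$, put
\[
\rho_a(T):=
\begin{cases}
T^{-1},&a>2,\\
T^{-1}\log T,&a=2,\\
T^{-a/2},&0<a<2.
\end{cases}
\]

\begin{theorem}[Exact orders on the $n$-star]
\label{thm:star}
Let $G$ be the star with center $v_0$ and $n\ge2$ leaves. Let
$A^{(0)}\equiv a$ and $A^{(1)}\equiv a'$, where $a,a'>0$ and $a\ne a'$. For
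every edge $e$ and every $\gamma>0$, as $T\to\infty$,
\[
\E_{A^{(0)}}\!\left[\frac1{N_e(T)+\gamma}\right]\asymp\rho_a(T)
\qquad\text{and}\qquad
\Gap_T\asymp\rho_a(T).
\]
\end{theorem}

The proof is in Appendix~\ref{sec:star-proof}.

\begin{remark}
Theorem~6.4 and Corollary~6.5 of \cite{DA26} state upper bounds with exponent
$a$ and a transition at $a=1$. In those statements the weights must be
halved. An excursion crosses its edge twice, so the urn in
\cite[Lemma~C.1]{DA26} should have parameter $a/2$, as it does in
\cite[Appendix~A]{DA26}. For example, if $n=2$ and $a=1$, the first $M$
excursions all avoid $e$ with probability
$\prod_{j=0}^{M-1}\frac{2j+1}{2j+2}\sim(\pi M)^{-1/2}$. This rules out an
inverse moment of order $M^{-1}\log M$. The general theorem \eqref{eq:old}
is unaffected.
\end{remark}

\subsection{The general graph case}
\label{sec:general}

The proof has two steps, both concerning the function
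\begin{equation}
\label{eq:R}
R(w):=\prod_{v\in V}\prod_{g\ni v}\frac{w_v}{w_g}
=\frac{\prod_{v\in V}w_v^{\deg(v)}}{\prod_{g\in E}w_g^2},
\qquad w\in(0,\infty)^E.
\end{equation}

\paragraph{Step 1: a telescoping product.}
We show that $R(w)$ dominates every ratio of two edge weights.

\begin{lemma}
\label{lem:telescope}
For all $w\in(0,\infty)^E$ and $e,f\in E$, one has $w_f/w_e\le R(w)$.
\end{lemma}

\begin{proof}
Since $G$ is connected, there are distinct edges $e=g_0,g_1,\dots,g_k=f$ such
that $g_i$ and $g_{i+1}$ share a vertex $u_i$. Then
\[
\frac{w_f}{w_e}=\prod_{i=0}^{k-1}\frac{w_{g_{i+1}}}{w_{g_i}}
\le\prod_{i=0}^{k-1}\frac{w_{u_i}}{w_{g_i}}\le R(w).
\]
The last inequality holds because the pairs $(u_i,g_i)$ are distinct and
every factor $w_v/w_g$ in \eqref{eq:R} is at least $1$.
\end{proof}

\paragraph{Step 2: lowering the initial weights.}
We now bound a power of $R(L(T))$ by a likelihood ratio.

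\begin{theorem}[Inverse-local-time decay]
\label{thm:main}
Let $A\in(0,\infty)^E$ and $0<r<\frac12\min_ga_g$. There is a constant
$C=C(G,v_0,A,r)$ such that, for every $e\in E$,
\begin{equation}
\label{eq:moment}
\E_A\bigl[L_e(T)^{-r}\bigr]\le C\,T^{-r},\qquad T\ge1.
\end{equation}
If also $r\le1$, then for each $\gamma>0$ there is a constant
$C'=C'(G,v_0,A,r,\gamma)$ such that
\begin{equation}
\label{eq:inverse}
\E_A\!\left[\frac1{N_e(T)+\gamma}\right]\le C'\,T^{-r},\qquad T\ge1.
\end{equation}
\end{theorem}

\begin{proof}
Let $A':=(a_g-2r)_{g\in E}$. These weights are positive, and
$b_v(A')=b_v-r\deg(v)>0$. Here and below, $b_v$ and the local times $L(T)$
refer to $A$. By \eqref{eq:path} and \eqref{eq:gamma}, uniformly in $T$ and
in the path $x_0^T$,
\begin{align*}
\frac{P_{A'}^{(T)}(x_0^T)}{P_A^{(T)}(x_0^T)}
&\asymp\prod_{g\in E}\frac{\Gamma(a_g-2r+N_g)}{\Gamma(a_g+N_g)}
\prod_{v\in V}\frac{\Gamma(b_v+D_v)}{\Gamma(b_v-r\deg(v)+D_v)}\\
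&\asymp\prod_{g\in E}L_g(T)^{-2r}\prod_{v\in V}(b_v+D_v)^{r\deg(v)}.
\end{align*}
Since $b_v+D_v\ge L_v(T)/2$ by Lemma~\ref{lem:path}, the likelihood ratio is
at least $c\,R(L(T))^r$ for some $c=c(G,v_0,A,r)>0$. The most frequently
crossed edge $f$ has $L_f(T)\ge T/|E|$, so Lemma~\ref{lem:telescope} gives
$R(L(T))\ge T/(|E|\,L_e(T))$. Therefore
\[
1=\E_A\!\left[\frac{P_{A'}^{(T)}(X_0^T)}{P_A^{(T)}(X_0^T)}\right]
\ge c\,\Bigl(\frac T{|E|}\Bigr)^r\,\E_A\bigl[L_e(T)^{-r}\bigr],
\]
which is \eqref{eq:moment}. If $r\le1$, then $(a_e+k)^r/(k+\gamma)$ is
bounded over $k\ge0$, and \eqref{eq:inverse} follows.
\end{proof}

\begin{corollary}[Decay of the KL gap]
\label{cor:main}
Let $A^{(0)},A^{(1)}\in(0,\infty)^E$, and let $0<r\le1$ satisfy
$r<\frac12\min_ea_e^{(0)}$. There is a constant
$C=C(G,v_0,A^{(0)},A^{(1)},r)$ such that
\[
0\le\Gap_T\le C\,T^{-r},\qquad T\ge1.
\]
In particular, $\Gap_T=O(T^{-1})$ whenever $\min_ea_e^{(0)}>2$.
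\end{corollary}

\begin{proof}
Insert \eqref{eq:inverse}, with $A=A^{(0)}$ and $\gamma=\underline a$, into
\eqref{eq:reduction}.
\end{proof}

Every positive $r<\min\{\underline a/8,3/4\}$ is admissible in these two
results, and so is $r=1$ when $\underline a>4+2\sqrt5$. This completes the
proof of \eqref{eq:old}.

\begin{remark}
The same shift controls the environment, although we have not needed this.
Replacing $A$ by $A'$ multiplies the unnormalized density in
\eqref{eq:magic} by exactly $R(w)^r$. Hence Lemma~\ref{lem:telescope} gives
\[
\int\Bigl(\frac{w_e}{\sum_gw_g}\Bigr)^{-r}\mu_A(dw)
\le|E|^r\int R(w)^r\,\mu_A(dw)=|E|^r\,\frac{Z_{A'}}{Z_A}
\]
for $0<r<\frac12\min_ga_g$. This is the range of negative moments obtained in
\cite[Theorem~6.8]{DA26}.
\end{remark}

\section{Discussion and Open Problems}
\label{sec:discussion}

Ding and Anantharam expected their exponents for small weights to be
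suboptimal, and asked for the true rate \cite[Section~7]{DA26}.
Corollary~\ref{cor:main} and Theorem~\ref{thm:star} settle the worst-case
exponent: over all graphs and all weights bounded below by $\underline a$, it
equals $\min\{\underline a/2,1\}$.

We have not determined the exact order of $\Gap_T$ on a given graph,
including possible logarithmic factors. Lowering different edges by different
amounts may be useful for this. We have also made no attempt to control the
constants, which involve a product over the whole graph. Bounds with good
dependence on the size of $G$ would be valuable for testing problems.

\begin{thebibliography}{99}

\bibitem{ACK14}
O.~Angel, N.~Crawford, and G.~Kozma.
Localization for linearly edge reinforced random walks.
\emph{Duke Math. J.} 163 (2014), 889--921.

\bibitem{BM73}
D.~Blackwell and J.~B. MacQueen.
Ferguson distributions via P\'olya urn schemes.
\emph{Ann. Statist.} 1 (1973), 353--355.

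\bibitem{CD86}
D.~Coppersmith and P.~Diaconis.
Random walk with reinforcement.
Unpublished manuscript, 1986.

\bibitem{DR06}
P.~Diaconis and S.~W.~W. Rolles.
Bayesian analysis for reversible Markov chains.
\emph{Ann. Statist.} 34 (2006), 1270--1292.

\bibitem{DA25}
Q.~Ding and V.~Anantharam.
On statistical estimation of edge-reinforced random walks.
arXiv:2503.06115, 2025.

\bibitem{DA26}
Q.~Ding and V.~Anantharam.
An information-theoretic analysis of edge-reinforced random walks.
arXiv:2605.21853, 2026.

\bibitem{DST15}
M.~Disertori, C.~Sabot, and P.~Tarr\`es.
Transience of edge-reinforced random walk.
\emph{Comm. Math. Phys.} 339 (2015), 121--148.

\bibitem{DSZ10}
M.~Disertori, T.~Spencer, and M.~R. Zirnbauer.
Quasi-diffusion in a 3D supersymmetric hyperbolic sigma model.
\emph{Comm. Math. Phys.} 300 (2010), 435--486.

\bibitem{KR00}
M.~S. Keane and S.~W.~W. Rolles.
Edge-reinforced random walk on finite graphs.
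In \emph{Infinite Dimensional Stochastic Analysis (Amsterdam, 1999)},
R. Neth. Acad. Arts Sci., 2000, 217--234.

\bibitem{MOR08}
F.~Merkl, A.~\"Ory, and S.~W.~W. Rolles.
The `magic formula' for linearly edge-reinforced random walks.
\emph{Statist. Neerlandica} 62 (2008), 345--363.

\bibitem{MR07}
F.~Merkl and S.~W.~W. Rolles.
A random environment for linearly edge-reinforced random walks on infinite
graphs.
\emph{Probab. Theory Related Fields} 138 (2007), 157--176.

\bibitem{Pem88}
R.~Pemantle.
Phase transition in reinforced random walk and RWRE on trees.
\emph{Ann. Probab.} 16 (1988), 1229--1241.

\bibitem{STZ17}
C.~Sabot, P.~Tarr\`es, and X.~Zeng.
The vertex reinforced jump process and a random Schr\"odinger operator on
finite graphs.
\emph{Ann. Probab.} 45 (2017), 3967--3986.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:star}}
\label{sec:star-proof}

\begin{proof}
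All probabilities and expectations refer to $A^{(0)}\equiv a$. Both
quantities in the theorem are nonincreasing in $T$, the second by data
processing, so it suffices to consider $T=2M$. Let $K_i$ be the number of the
first $M$ excursions from $v_0$ that visit leaf $i$. The edge to this leaf is
crossed $2K_i$ times.

Put $\alpha:=a/2$. The next excursion visits leaf $i$ with probability
$(\alpha+K_i)/(n\alpha+M)$, so the leaves visited form a P\'olya sequence.
Thus they are conditionally i.i.d.\ given a probability vector $\theta$ with
the Dirichlet$(\alpha,\dots,\alpha)$ law \cite{BM73}. In particular,
$K_i/M\to\theta_i$ almost surely.

\smallskip
\noindent\emph{The inverse local time.}
Let $\beta:=(n-1)\alpha$. By \eqref{eq:gamma}, uniformly for $0\le k\le M/2$,
\[
\P(K_1=k)
=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}\,
\frac{\Gamma(\alpha+k)}{k!}\,
\frac{\Gamma(\beta+M-k)}{(M-k)!}\,
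\frac{M!}{\Gamma(\alpha+\beta+M)}
\asymp\frac{(k+1)^{\alpha-1}}{M^{\alpha}}.
\]
The contribution of these $k$ to $\E[(2K_1+\gamma)^{-1}]$ therefore has order
\[
M^{-\alpha}\sum_{0\le k\le M/2}(k+1)^{\alpha-2}\asymp\rho_a(T).
\]
The remaining $k$ contribute at most $1/M=O(\rho_a(T))$. This proves the
first assertion. By \eqref{eq:reduction}, it also gives
$\Gap_T=O(\rho_a(T))$.

\smallskip
\noindent\emph{The lower bound on the gap.}
For $0\le t\le1$, put $y_i:=K_i+\frac12(a+t(a'-a))$ and
$y:=\sum_iy_i\ge M$. In \eqref{eq:second}, the argument of $\Psi_1$ is $2y_i$
for edge $i$, is $y_i+\frac12$ for leaf $i$, and is $y$ for the center.
Splitting the series for $\Psi_1$ into even and odd terms gives
$4\Psi_1(2x)=\Psi_1(x)+\Psi_1(x+\frac12)$. Hence
\[
\frac{4F_T''(t)}{(a'-a)^2}
=\sum_{i=1}^n\Psi_1(y_i)-n^2\Psi_1(y)
\ge H_M(t)-\frac{n^2}{M^2},
\qquad
H_M(t):=\sum_{i=1}^n\frac1{y_i}-\frac{n^2}{y}.
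\]
Here $H_M(t)\ge0$ by the Cauchy--Schwarz inequality. In view of
\eqref{eq:identity}, it remains to show that
$I_M:=\E\int_0^1(1-t)H_M(t)\,dt$ is at least a constant times $\rho_a(T)$ for
large $M$.

Suppose that $a\le2$. Then
\[
I_M\ge n\,\E\!\left[\frac1{2K_1+\max\{a,a'\}}\right]-\frac{n^2}{2M}.
\]
The first term has order $\rho_a(T)$ and the second is $o(\rho_a(T))$, which
gives the claim.

Suppose that $a>2$. Almost surely, for every $t\in[0,1]$,
\[
MH_M(t)\longrightarrow\sum_{i=1}^n\frac1{\theta_i}-n^2.
\]
The limit is positive unless $\theta=(1/n,\dots,1/n)$, an event of
probability zero since $n\ge2$. Fatou's lemma gives
$\liminf_{M\to\infty}MI_M>0$, as required.
\end{proof}

\end{document}
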